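# A Classification of High-Dimensional Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The known minimax rates for sparse linear bandits are attained on specially constructed action sets and say little about any given one. We describe how the regret depends on the shape of an arbitrary action set. A sparse, gap-weighted design problem gives upper and lower bounds for every action set and horizon. They agree up to a tripling of the sparsity $s$ and a factor $\sqrt{s\log(dn)}$. With $K$ actions, the factor drops to $\sqrt{\log(Kn)}$ when the sparsity is roughly squared. This yields an exact classification of regret exponents over all bounded sparsity levels: regret is linear at first, afterwards its exponent stays in $[1/2,2/3]$, and every such curve below $\sqrt{dn}$ occurs. Finally, unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time learner has linear regret on some explicitly listed action sets whose minimax regret is close to $n^{2/3}$ or smaller.

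## 1 Introduction

In a sparse linear bandit, the mean reward of an action depends linearly on $s$ unknown features out of $d$. Sparsity alone does not remove the dimension from the regret, since the standard basis gives a $d$-armed bandit even for $s=1$.

Hao, Lattimore and Wang (2020) showed that geometry can remove it. If some distribution on the actions has a second-moment matrix with large minimum eigenvalue $C_{\min}$, then regret of order $n^{2/3}$ is possible with only logarithmic dependence on $d$. They also built an action set on which the exponent $2/3$ is unavoidable in the data-poor regime. They left open how the shape of the action set governs the regret, and whether $C_{\min}$ describes that shape well.

Three questions are involved. Which action sets allow dimension-free regret? What is the best rate on a given set? Which rates can occur at all?

**Contributions.** We associate with each action set an explicit curve $\Phi_{s,r}(n)$. It comes from the cheapest design that detects every relevant $r$-sparse perturbation of an $s$-sparse parameter. Writing $R_s^*$ for the minimax regret, we prove that for every action set and horizon,
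$$
R_s^*(n)\ \lesssim\ \sqrt{s\log(2dn)}\,\Phi_{s,2s}(n),\qquad \Phi_{s,2s}(n)\ \lesssim\ R^*_{3s}(n).
$$
No eigenvalue condition is needed, and there are no additive terms. Debiasing replaces the factor by $\sqrt{\log(2Kn)}$, at perturbation sparsity $O(s^2\log(2dn))$. For finite sign-symmetric sets we obtain bounds at the same sparsity on both sides, and a polynomial-time algorithm.

The main consequence is a classification (Theorem 6.2). Once learning becomes possible, the regret exponent lies between $1/2$ and $2/3$. It may vary arbitrarily within this range as the horizon grows, subject only to the ceiling $\sqrt{dn}$. Thus $2/3$ is the largest exponent below one for all shapes, however badly conditioned. Every exponent in $[1/2,2/3]$ occurs with $C_{\min}\ge1/4$, so $C_{\min}$ does not determine the rate.

Our last result shows that the general upper bound cannot be attained in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

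**Table 1.** Regret bounds, with logarithmic factors omitted.

| Upper bound | Regret | Action sets |
|---|---|---|
| Abbasi-Yadkori et al. (2012) | $\sqrt{sdn}$ | all |
| Hao et al. (2020) | $C_{\min}^{-2/3}(sn)^{2/3}$ | spanning |
| Jang et al. (2022) | $C_{\min}^{-1/3}(sn)^{2/3}$ | spanning |
| Schwartz et al. (2025) | $\min\{\sqrt{sdn},\,C_{\min}^{-1/3}(sn)^{2/3}\}$ | sparse optimal actions |
| Theorem 4.1 | $\sqrt s\,\Phi_{s,2s}(n)$ | all |
| Theorem 5.1 | $\Phi_{s,\tilde O(s^2)}(n)$ | all with $K=\mathrm{poly}(d)$ |
| **Lower bound** | | |
| Hao et al. (2020) | $\min\{C_{\min}^{-1/3}s^{1/3}n^{2/3},\sqrt{dn}\}$ | one construction |
| Jang et al. (2022) | $C_{\min}^{-1/3}(sn)^{2/3}$ | one construction, data-poor |
| Theorem 3.5 | $\Phi_{s,r}(n)$ at sparsity $s+r$ | all |

**Related work.** Jang et al. (2022) found the right dependence on $s$ in the worst case and replaced $C_{\min}$ by a sharper design constant. Hao et al. (2021) obtained the rates $\sqrt n$ and $n^{2/3}$ simultaneously in the Bayesian setting, and Schwartz et al. (2025) did so in the frequentist setting. Lattimore et al. (2015) solved the hypercube. None of these papers gives a lower bound for each action set.

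The closest general theory is that of the decision-estimation coefficient (Foster et al., 2021, 2023). It bounds the regret of any model class from both sides, with a gap governed by the entropy of the class, here $s\log(dn)$. It does not say which rates occur. Replacing the entropy by $\log K$ in that theory requires the convex hull of the class (Foster et al., 2022), which discards sparsity.

Our classification is modelled on the one for finite partial monitoring (Bartók et al., 2014). With infinitely many outcomes, partial monitoring allows every exponent in $[1/2,1]$ (Lattimore, 2022).

The gap-weighted design and the phase structure of our algorithm are adapted from Wagenmaker et al. (2021), who proved upper bounds for dense linear bandits. Other borrowed techniques are credited where they are used.

## 2 Problem setting

The action set $\mathcal A\subset\mathbb R^d$ is compact, has $K\le\infty$ elements, and spans a subspace of dimension at least two. In round $t\le n$ the learner picks $A_t\in\mathcal A$ and observes
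$$Y_t=\langle A_t,\theta\rangle+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians. Put $\|\theta\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,\theta\rangle|$ and
$$\Theta_s=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_{\mathcal A}\le1\}.$$
The gap of an action is $\Delta_\theta(a)=\max_{b\in\mathcal A}\langle b-a,\theta\rangle$, which is at most $2$ for $\theta\in\Theta_s$. The regret and minimax regret are
$$R_\theta(n)=\mathbb E_\theta\sum_{t=1}^n\Delta_\theta(A_t),\qquad R_s^*(n)=\inf_{\text{policies}}\ \sup_{\theta\in\Theta_s}R_\theta(n).$$

**Notation.** A design is a finite Borel measure $w$ on $\mathcal A$, and $\|h\|_w^2=\int\langle b,h\rangle^2dw(b)$. The constant $C_{\min}$ is the largest minimum eigenvalue of $\int bb^\top d\mu(b)$ over probability measures $\mu$. The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere, and $M^+$ is the pseudoinverse of $M$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout,
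$$H=s\log(2dn).$$

## 3 Minimax lower bound

We begin with the quantity that replaces $C_{\min}$.

**Definition 3.1.** Let $g:\mathcal A\to[1,\infty)$ be continuous and $r\ge1$. A design $w$ is *$(g,r)$-feasible* if
$$|\langle a,h\rangle|\le g(a)\|h\|_w\quad\text{for all }a\in\mathcal A\text{ and all }r\text{-sparse }h.\tag{1}$$
Its *cost* is $\int g\,dw$, and $V_r(g)$ is the infimum of the costs of feasible designs. For $s\ge0$, $z\ge1$ and real $n>0$, define
$$G_r=V_r(1),\qquad D_{s,r}(z)=\sup_{\theta\in\Theta_s}V_r(1+z\Delta_\theta),$$
$$\tau_{s,r}(n)=\min\{z\ge1:z^2D_{s,r}(z)\ge n\},\qquad \Phi_{s,r}(n)=\frac n{\tau_{s,r}(n)}.$$

**Remark 3.2.** The number $G_r$ is the value of G-optimal design restricted to sparse directions. The function $D_{s,r}(z)$ is an effective dimension at accuracy $1/z$: a poor action is expensive to play, but its reward needs only a rough estimate. Rescaling or duplicating features changes none of these quantities, although duplication makes $C_{\min}$ zero.

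**Definition 3.3.** A function $\phi:(0,\infty)\to(0,\infty)$ is *$d$-admissible with threshold $n_0\ge1$* if $\phi(n)\le\sqrt{dn}$ for all $n$, $\phi(n)=n$ for $n\le n_0$, and
$$\lambda^{1/2}\phi(n)\le\phi(\lambda n)\le\lambda^{2/3}\phi(n)\qquad(n\ge n_0,\ \lambda\ge1).\tag{2}$$
The left inequality then holds for all $n>0$.

**Lemma 3.4.** *Write $D=D_{s,r}$ and $\Phi=\Phi_{s,r}$. For $z,\lambda\ge1$:*

*(a) $D(z)\le D(\lambda z)\le\lambda D(z)$.*

*(b) $1\le G_r\le D(z)\le\min\{3zG_r,d\}$.*

*(c) If $\mathcal A\subseteq[-1,1]^d$, then $G_r\le r/C_{\min}$.*

*(d) $\Phi$ is $d$-admissible with threshold $D(1)$, and $\min\{n,\sqrt{G_rn}\}\le\Phi(n)\le(3G_r)^{1/3}n^{2/3}$.*

The proof is in Appendix B.1.

**Theorem 3.5.** *For every action set, every $n\ge1$, and all $s\ge0$, $r\ge1$ with $s+r\ge2$,*
$$R^*_{s+r}(n)\ge\Phi_{s,r}(n)/200.$$

Small effective dimensions are handled by the following claim, proved in Appendix B.2.

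**Claim 3.6.** $R_2^*(n)\ge\sqrt n/16$.

*Proof of Theorem 3.5.* Let $z=\tau_{s,r}(n)$. If $n<128z^2$, then $\Phi_{s,r}(n)<12\sqrt n$ and the claim suffices. Assume $n\ge128z^2$ and fix a policy.

**Step 1: choose the base instance.** Since $D_{s,r}(z)\ge n/z^2$, there is $\bar\theta\in\Theta_s$ such that $g=1+z\Delta_{\bar\theta}$ has $V_r(g)>n/(2z^2)$. Put $\theta=\bar\theta/4$ and $\varepsilon=1/(4z)$, so that $\Delta_\theta=\varepsilon(g-1)$.

Let $w(B)=\mathbb E_\theta\sum_t\mathbf 1\{A_t\in B\}$. If $R_\theta(n)\ge n\varepsilon$, we are done. Otherwise
$$\int g\,dw=n+R_\theta(n)/\varepsilon<2n.$$

**Step 2: extract an alternative from the policy.** The design $w/(4z^2)$ costs less than $V_r(g)$, so it violates (1). After rescaling, there are an $r$-sparse $h$ and an action $a^\circ$ with
$$|\langle a,h\rangle|\le g(a)\ \text{ for all }a,\qquad\langle a^\circ,h\rangle=g(a^\circ),\qquad\|h\|_w<2z.$$
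Set $\tilde\theta=\theta+\varepsilon h$. As $g\le3z$, we have $\|\tilde\theta\|_{\mathcal A}\le1/4+3/4$, so $\tilde\theta\in\Theta_{s+r}$.

Let $v=\max_a\langle a,\theta\rangle$. Then $\langle a^\circ,\tilde\theta\rangle=v-\varepsilon(g(a^\circ)-1)+\varepsilon g(a^\circ)=v+\varepsilon$. Hence
$$\Delta_{\tilde\theta}(a)\ge\varepsilon\,(1-\langle a,h\rangle)\quad\text{for all }a.\tag{3}$$

**Step 3: change of measure.** Let $T$ count the rounds with $\langle A_t,h\rangle>1/2$. Then $\mathbb E_\theta T\le4\|h\|_w^2\le16z^2\le n/8$, so $\mathbb P_\theta(T\le n/2)\ge3/4$. By Lemma C.2,
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\tilde\theta})=\varepsilon^2\|h\|_w^2/2\le1/8.$$
Pinsker's inequality gives $\mathbb P_{\tilde\theta}(T\le n/2)\ge1/2$.

**Step 4: conclusion.** By (3), $R_{\tilde\theta}(n)\ge\frac12\cdot\frac n2\cdot\frac\varepsilon2=\Phi_{s,r}(n)/32$. ∎

## 4 Matching upper bound

The algorithm halves its target error in each phase, using the design associated with its current estimate.

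Fix a $1/(100n)$-net $\mathcal N\subseteq\Theta_s$ in the seminorm $\|\cdot\|_{\mathcal A}$. A volume bound on each support allows $|\mathcal N|\le d^s(1+200n)^s$, so $\log|\mathcal N|\le CH$. Let $C_1$ be a sufficiently large universal constant.

> **Algorithm 1: Phased sparse design**
>
> 1. Set $\hat\theta=0$.
> 2. For $z=1,2,4,\ldots$ with $z\le\sqrt n$:
>    - Put $g=1+z\Delta_{\hat\theta}$ and choose a $(g,2s)$-feasible $w$ of cost at most $2V_{2s}(g)$.
>    - Put $W=w(\mathcal A)$, $\mu=w/W$ and $m=\lceil C_1Hz^2W\rceil$.
>    - If $m\int g\,d\mu>n$, leave the loop.
>    - Play $m$ independent draws from $\mu$.
>    - Replace $\hat\theta$ by the least-squares fit over $\mathcal N$ to these $m$ observations.
> 3. Play a maximiser of $\langle a,\hat\theta\rangle$ in all remaining rounds.
>
> The algorithm halts as soon as $n$ rounds have been played.

**Theorem 4.1.** *For every action set, all $s,n\ge1$ and every $\theta\in\Theta_s$, Algorithm 1 satisfies*
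$$R_\theta(n)\le CH\,\Phi_{s,2s}(n/H)\le C\sqrt H\,\Phi_{s,2s}(n).$$

The proof is in Appendix B.3. Combining it with Lemma 3.4 and the case of Theorem 3.5 with base sparsity zero gives the following.

**Corollary 4.2.** *For every action set and $s\ge2$,*
$$\tfrac1{200}\min\{n,\sqrt{G_sn}\}\le R_s^*(n)\le C\min\big\{(HG_{2s})^{1/3}n^{2/3},\ \sqrt{Hdn}\big\}.$$

**Remark 4.3.** This answers the first question of the introduction. A family of action sets allows regret $\mathrm{poly}(s,\log(dn))\,n^{1-\alpha}$ for all $s,n$ and some $\alpha>0$ if and only if $G_s\le\mathrm{poly}(s,\log d)$ for all $s$. In that case $\alpha=1/3$ is always possible. By Lemma 3.4(c), the corollary also recovers the first four rows of Table 1 for rewards in $[-1,1]$.

**Remark 4.4.** The factor $\sqrt s$ in Theorem 4.1 cannot be removed in general. For $s=d$, both the standard basis and the Euclidean ball have $D_{s,2s}\equiv d$. For $n\ge d^2$, their minimax regrets are $\sqrt{dn}$ and $d\sqrt n$ up to logarithms (Lattimore and Szepesvári, 2020).

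## 5 Improved upper bounds

For finite action sets, the factor $\sqrt H$ can be traded for a design that is feasible at higher sparsity.

**Theorem 5.1.** *Suppose $K<\infty$. For an integer $k\ge1$, put $L=\log(2Kn)+H/k$. Then*
$$R_s^*(n)\le CL\,\Phi_{s,2ks}(n/L)\le C\sqrt L\,\Phi_{s,2ks}(n).$$
*In particular, with $r=2s\lceil H\rceil$,*
$$\frac{c\,R_s^*(n)}{\sqrt{\log(2Kn)}}\ \le\ \Phi_{s,r}(n)\ \le\ 200\,R^*_{s+r}(n).$$

The proof, in Appendix B.4, adds a linear correction to the least-squares estimate, as in the debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Lemma A.2 shows that a suitable correction exists for every feasible design, including singular ones.

Call $\mathcal A$ *sign-symmetric* if it is invariant under changing the sign of any coordinate. For such sets no increase in sparsity is needed.

**Theorem 5.2.** *If $\mathcal A$ is finite and sign-symmetric and $s\ge2$, then*
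$$\tfrac1{200}\Phi_{s-1,1}(n)\le R_s^*(n)\le Cs\sqrt{\log(2dn)}\,\Phi_{s-1,1}(n).$$
*With one more factor of $s$, the upper bound is attained in time polynomial in $d$, $n$ and the number of nonnegative actions, given a list of those actions.*

The proof is in Appendix B.5.

**Remark 5.3.** Here $V_1(g)$ is a linear program: minimise $\int g\,dw$ subject to $\int b_i^2\,dw(b)\ge\max_aa_i^2/g(a)^2$ for each $i$. On $\{-1,1\}^d$, unit mass on a best action is feasible. So $D_{s-1,1}\equiv1$, and we recover the rate $s\sqrt n$ of Lattimore et al. (2015) up to logarithms.

## 6 Classification of regret curves

By Lemma 3.4, every action set has an admissible curve. The converse also holds.

**Theorem 6.1.** *Let $d\ge2$ and let $\phi$ be $d$-admissible with threshold $n_0$. There is a finite sign-symmetric set $\mathcal A\subset[-1,1]^{d'}$, with $2\le d'\le d$ and $C_{\min}\ge1/(4n_0)$, such that for all $s\ge2$ and $n\ge1$,*
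$$c\,\phi(n)\le R_s^*(n)\le Cs\sqrt{\log(2dn)}\,\phi(n).$$

The construction is in Appendix B.6. It extends the two kinds of action used by Hao et al. (2020), cheap and informative, to a scale of prices at which information can be bought.

To state the classification without slack, take a sequence of action sets $\mathcal A_d\subset\mathbb R^d$ and define its *regret exponent*
$$\rho(\nu)=\sup_{s\ge1}\ \limsup_{d\to\infty}\ \log_dR_s^*(\lceil d^\nu\rceil;\mathcal A_d),\qquad\nu\ge0.$$
Horizons below the dimension correspond to $\nu<1$.

**Theorem 6.2 (Classification).** *A function $\rho:[0,\infty)\to\mathbb R$ is the regret exponent of some sequence of action sets if and only if there is $\nu_0\in[0,1]$ such that*

1. *$\rho(\nu)=\nu$ for $\nu\le\nu_0$;*
2. *$\frac12(\nu'-\nu)\le\rho(\nu')-\rho(\nu)\le\frac23(\nu'-\nu)$ for $\nu_0\le\nu\le\nu'$;*
3. *$\rho(\nu)\le(1+\nu)/2$ for all $\nu$.*

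*Proof.* **Step 1: necessity.** Put $\rho_{s,d}(\nu)=\log_d\Phi_{s,2s}(d^\nu;\mathcal A_d)$. Theorems 3.5 and 4.1 give
$$\rho=\sup_s\limsup_d\rho_{s,d}.$$
By Lemma 3.4, each $\rho_{s,d}$ satisfies 1–3 with its own threshold. Hence $\rho(0)=0$, condition 3 holds, and all difference quotients of $\rho$ lie in $[1/2,1]$. The set where $\rho(\nu)=\nu$ is therefore an interval $[0,\nu_0]$ with $\nu_0\le1$.

Let $\nu'\ge\nu>\nu_0$. For each $s$ and all large $d$ we have $\rho_{s,d}(\nu)<\nu$, so $\nu$ lies beyond the threshold of $\rho_{s,d}$. Thus $\rho_{s,d}(\nu')\le\rho_{s,d}(\nu)+\frac23(\nu'-\nu)$. This inequality passes to $\rho$, and extends to $\nu=\nu_0$ by continuity.

**Step 2: sufficiency.** Put $\phi_d(n)=d^{\rho(\log_dn)}$ for $n\ge1$ and $\phi_d(n)=n$ for $n<1$. This function is $d$-admissible with threshold $d^{\nu_0}$. Apply Theorem 6.1 and pad the actions with zero coordinates. ∎

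The restriction on exponents has a finite-sample form that involves only the minimax regret.

**Corollary 6.3.** *If $R^*_{3s}(m)<m/200$ at a single horizon $m$, then for all $n\ge m$,*
$$R_s^*(n)\le C\sqrt H\,(n/m)^{2/3}R^*_{3s}(m).$$

*Proof.* Theorem 3.5 gives $\Phi_{s,2s}(m)\le200R^*_{3s}(m)<m$, so $m$ is beyond the threshold. Apply (2) and Theorem 4.1. ∎

**Remark 6.4.** The corollary fails if $3s$ is replaced by $s$, which is why $\rho$ ranges over all bounded sparsities. Take $\delta=d^{-1/10}$ and $\mathcal A=\{0\}\cup\{\mathbf 1+\delta e_j:j\le d\}$. A two-armed policy on $0$ and one other action gives $R_1^*(n)\le\delta n+C\sqrt n$, which is $O(\sqrt n)$ at $n=\lceil d^{1/5}\rceil$. But the parameters $e_i/2$ form the standard hard $d$-armed instance with gap $\delta/2$. So $R_1^*(n)\ge cn^{9/10}$ at $n=d$.

**Remark 6.5.** Beyond its threshold, an admissible curve equals
$$\sup_{m\ge n_0}\phi(m)\min\{(n/m)^{2/3},(n/m)^{1/2}\}.$$
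So every admissible curve is an upper envelope of curves with the single transition from $n^{2/3}$ to $\sqrt n$ that Hao et al. (2020) discovered.

## 7 Computational lower bound

Algorithm 1 searches over supports. Superpolynomial time is unavoidable in general, even if the actions form a short explicit list.

**Theorem 7.1.** *Fix $\epsilon\in(0,1)$ and an integer $\kappa\ge1$. Consider explicitly listed rational action sets $\mathcal A\subset[-1,1]^d$ and sparsities $s$ with*
$$K\le2d,\qquad s\le d^\epsilon,\qquad G_{\kappa s}\le d^\epsilon,$$
*and let $n=\lfloor d^{1-\epsilon}\rfloor$. If a randomised polynomial-time learner has $\sup_{\theta\in\Theta_s}R_\theta(n)\le n/2$ on all these instances, then $\mathrm{NP}=\mathrm{RP}$.*

For $\kappa\ge2$, Corollary 4.2 bounds the minimax regret of these instances by $\tilde O(d^{2\epsilon/3}n^{2/3})$.

The proof, in Appendix B.7, runs the learner on pure noise. The difficulty therefore lies in choosing where to explore, before there is any signal to estimate. Simulating a reward-free environment to solve unique satisfiability was used for reinforcement learning by Kane et al. (2022); see also Brukhim et al. (2025) for general bandit classes. The pruning step comes from work on membership comparable sets (see Sivakumar, 1999).

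## 8 Discussion

One function of the action set, the effective dimension $D_{s,r}$, determines the regret exponent at all horizons. Its monotonicity produces the exponent $1/2$, and its at most linear growth produces $2/3$. It is otherwise unrestricted between $1$ and $d$.

The classification is exact for exponents with bounded sparsity. The finite-sample bounds leave a factor polynomial in $s$, or compare different sparsities, or both. The exact dependence on $s$ for each action set remains open, and it includes the same question for dense linear bandits. We also do not know whether $3s$ can be lowered to $2s$ in Corollary 6.3.

---

Appendix A contains two regression lemmas, Appendix B the deferred proofs, and Appendix C the standard results that we use.

## A Sparse linear regression

Let $\mu$ be a probability measure on $\mathcal A$. The first lemma is the usual bound for least squares over a finite class.

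**Lemma A.1.** *Let $\theta\in\Theta_s$, and let $\theta^{\rm ls}$ be the least-squares fit over $\mathcal N$ to $m\le n$ observations with actions drawn independently from $\mu$. With probability at least $1-2/n^2$, we have $\|\theta^{\rm ls}-\theta\|_\mu^2\le CH/m$.*

*Proof.* For $\theta'\in\mathcal N$, put $x_t=\langle A_t,\theta'-\theta\rangle\in[-2,2]$. The excess squared loss of $\theta'$ over $\theta$ is $Z(\theta')=\sum_t(x_t^2-2\eta_tx_t)$. Integrating out the noise and using $e^{-y}\le1-y/2$ on $[0,1]$ gives
$$\mathbb Ee^{-Z(\theta')/4}=\big(\mathbb Ee^{-x_1^2/8}\big)^m\le e^{-m\|\theta'-\theta\|_\mu^2/16}.$$
So with probability at least $1-n^{-2}$, all $\theta'\in\mathcal N$ satisfy
$$m\|\theta'-\theta\|_\mu^2/16\le Z(\theta')/4+\log(|\mathcal N|n^2).$$
The net point $\theta^\circ$ nearest to $\theta$ has $\mathbb Ee^{Z(\theta^\circ)/4}\le\exp\big(3m/(8(100n)^2)\big)\le e$. Hence $Z(\theta^{\rm ls})\le Z(\theta^\circ)\le4+8\log n$ with probability at least $1-n^{-2}$. Combine the two bounds. ∎

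The second lemma combines Maurey's sampling argument (Pisier, 1981) with the duality behind minimax linear estimation (Donoho, 1994).

**Lemma A.2.** *Let $\Sigma=\int bb^\top d\mu(b)$. Suppose $|\langle a,h\rangle|\le\omega\|h\|_\mu$ for all $kq$-sparse $h$. Then there is $v$ with $\|v\|_\mu\le\omega$ such that*
$$|\langle a-\Sigma v,h\rangle|\le\omega\|h\|_\mu/\sqrt k\quad\text{for all }q\text{-sparse }h.$$

*Proof.* Let $B=\{h:\|h\|_0\le q,\ \|h\|_\mu\le1\}$. Each $x\in\operatorname{conv}B$ is the mean of a finitely supported distribution on $B$. The average $\bar h$ of $k$ independent draws from it is $kq$-sparse, and $\mathbb E\|\bar h\|_\mu^2\le\|x\|_\mu^2+1/k$. Therefore
$$\langle a,x\rangle=\mathbb E\langle a,\bar h\rangle\le\omega(\|x\|_\mu+k^{-1/2}).$$
Equivalently,
$$\sup_{x\in\operatorname{conv}B}\ \min_{\|u\|_2\le\omega}\langle a-\Sigma^{1/2}u,x\rangle\le\omega/\sqrt k.$$
The objective is affine in each variable and the ball is compact, so Sion's minimax theorem gives a single $u$ that works for all $x$. Take $v=(\Sigma^{1/2})^+u$. Then $\Sigma v=\Sigma^{1/2}u$ and $\|v\|_\mu\le\omega$.

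The conclusion follows by scaling $\pm h$ into $B$. If $\|h\|_\mu=0$, all multiples of $h$ lie in $B$, so the left side vanishes. ∎

## B Proofs of main theorems and claims

### B.1 Proof of Lemma 3.4

(a) The first inequality holds because $z\Delta_\theta=\lambda z\Delta_{\theta/\lambda}$ and $\theta/\lambda\in\Theta_s$. For the second, the weights $g=1+z\Delta_\theta$ and $g'=1+\lambda z\Delta_\theta$ satisfy $g\le g'\le\lambda g$. A design feasible for $g$ is feasible for $g'$, and its cost grows by a factor of at most $\lambda$.

(b) Applying (1) to a coordinate vector with $\|h\|_{\mathcal A}>0$ shows that a feasible design has $w(\mathcal A)\ge1/\max g^2$. So $V_r(g)>0$ and $G_r\ge1$. Taking $\theta=0$ gives $D(z)\ge G_r$. Since $1\le g\le3z$, we have $D(z)\le3zG_r$. Lemma C.1 gives $D(z)\le d$.

(c) If $\mu$ attains $C_{\min}>0$, then $\langle a,h\rangle^2\le r\|h\|_2^2\le r\|h\|_\mu^2/C_{\min}$ for $r$-sparse $h$.

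(d) By (a), $\psi(z)=z^2D(z)$ is continuous and satisfies $\lambda^2\psi(z)\le\psi(\lambda z)\le\lambda^3\psi(z)$. For $n\le D(1)$ we have $\Phi(n)=n$, and the stated bounds follow from $D(1)\le\min\{3G_r,d\}$.

For $n\ge D(1)$ we have $\tau=\psi^{-1}$. Thus $\lambda^{1/3}\tau(n)\le\tau(\lambda n)\le\lambda^{1/2}\tau(n)$, which is (2). Moreover $\Phi(n)^2=nD(\tau(n))\in[G_rn,dn]$ and $n\le3G_r\tau(n)^3$. ∎

### B.2 Proof of Claim 3.6

Choose two coordinates on which the projection of $\mathcal A$ has rank two. Let $a,b$ be projected actions maximising $|\det(a,b)|$. By Cramer's rule, each projected action is $xa+yb$ with $|x|,|y|\le1$. Hence the vector $h$ on these coordinates with $\langle a,h\rangle=1$ and $\langle b,h\rangle=-1$ has $\|h\|_{\mathcal A}\le2$.

Let $\theta_\pm=\pm h/(4\sqrt n)\in\Theta_2$. Every action has $\Delta_{\theta_+}+\Delta_{\theta_-}\ge1/(2\sqrt n)$. The KL divergence is at most $1/2$, so the total variation distance is at most $1/2$. With $E=\{\sum_t\Delta_{\theta_+}(A_t)\ge\sqrt n/4\}$,
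$$R_{\theta_+}(n)+R_{\theta_-}(n)\ge\tfrac{\sqrt n}4\big(\mathbb P_{\theta_+}(E)+\mathbb P_{\theta_-}(E^c)\big)\ge\sqrt n/8.\qquad∎$$

### B.3 Proof of Theorem 4.1

**Step 1: analysis of the phases.** The following claim serves all three upper bounds. Let $D,\tau,\Phi$ be as in Definition 3.1, for any fixed pair of indices.

**Claim B.1.** *Let $\theta\in\Theta_s$ and $L\ge1$. Run Algorithm 1 with any rules for choosing $\mu$, $m$ and the next estimate $\theta'$. Suppose that, given a history in which all earlier phases succeeded:*

*(i) $m\int g\,d\mu\le Lz^2D(z)$;*

*(ii) the phase, if completed, succeeds with probability at least $1-3/n^2$, where success implies*
$$|\langle a,\theta'-\theta\rangle|\le\frac{g(a)}{20z}\quad\text{for all }a.\tag{4}$$

*Then $R_\theta(n)\le20L\,\Phi(n/L)\le20\sqrt L\,\Phi(n)$.*

*Proof.* The second inequality follows from admissibility. Put $\tau=\tau(n/L)$, so that $L\Phi(n/L)=n/\tau$. If $\tau=1$, the first inequality is trivial. Otherwise $L\tau^2D(\tau)=n$ and $\tau\le\sqrt n$.

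Let $g_z^*=1+z\Delta_\theta$. We show that, while phases succeed,
$$g_z^*/3\le g\le3g_z^*.\tag{5}$$
This holds for $z=1$, where $g=1$. Given (4) and (5),
$$|\langle a,\theta'-\theta\rangle|\le\tfrac16\big(1/z+\Delta_\theta(a)\big).$$
So the optimal rewards under $\theta$ and $\theta'$ differ by at most $1/(6z)$, and
$$2z\,|\Delta_{\theta'}-\Delta_\theta|\le\tfrac23+\tfrac13z\Delta_\theta\le\tfrac23g_{2z}^*.$$
This is (5) at $2z$.

By (5), $\Delta_\theta\le3g/z$. By (i) and the stopping rule, a phase preceded only by successes has expected regret at most $3\min\{LzD(z),n/z\}$. Summing separately over $z\le\tau$ and $z>\tau$ gives at most $6L\tau D(\tau)+6n/\tau=12n/\tau$.

If no phase fails, the stopping rule cannot trigger at any $z\le\tau$. So if the algorithm commits, its last completed phase has $z>\tau/2$. By (5) at $2z$, the greedy action then has gap at most $1/z\le2/\tau$.

There are at most $n$ phases, so failures contribute at most $2n\cdot n\cdot3/n^2\le6n/\tau$. The total is at most $20n/\tau$. ∎

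**Step 2: verifying the conditions.** In Algorithm 1, $\hat\theta\in\Theta_s$ and $g\le3z$. Hence
$$m\int g\,d\mu\le2C_1Hz^2D_{s,2s}(z)+3z,$$
which is (i) with $L=CH$. The error $\theta'-\theta$ is $2s$-sparse. So (1) and Lemma A.1 give, with probability at least $1-2/n^2$,
$$|\langle a,\theta'-\theta\rangle|\le g(a)\sqrt W\,\|\theta'-\theta\|_\mu\le g(a)\sqrt{CHW/m}.$$
The constant here does not depend on $C_1$, so (4) holds when $C_1$ is large enough. Apply Claim B.1 and the monotonicity of $\Phi$. ∎

### B.4 Proof of Theorem 5.1

**Step 1: the modified phase.** Choose a $(g,2ks)$-feasible $w$ of cost at most $2V_{2ks}(g)$, and define $W,\mu$ as before. Put
$$J=\lceil8\log(Kn^2)\rceil,\qquad\ell=\lceil C_1Lz^2W/J\rceil,\qquad m=2J\ell.$$
All estimates will lie in $\Theta_s$. Since $J\le CL$,
$$m\int g\,d\mu\le4C_1Lz^2D_{s,2ks}(z)+6Jz\le CLz^2D_{s,2ks}(z).$$

**Step 2: debiasing.** Compute $\theta^{\rm ls}$ from the first half of the phase. For each action $a$, take $v_a$ from Lemma A.2 with $q=2s$ and $\omega=g(a)\sqrt W$. On the second half, form
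$$X_t(a)=\langle a,\theta^{\rm ls}\rangle+\langle A_t,v_a\rangle\big(Y_t-\langle A_t,\theta^{\rm ls}\rangle\big).$$
Given the first half, these variables are independent and identically distributed. Their variance is at most $5\omega^2$, because $\|\theta-\theta^{\rm ls}\|_{\mathcal A}\le2$. Their bias is
$$\mathbb EX_t(a)-\langle a,\theta\rangle=\langle a-\Sigma v_a,\theta^{\rm ls}-\theta\rangle.$$
On the event of Lemma A.1, this is at most $C\omega\sqrt{H/(km)}$ in absolute value.

Let $\hat f(a)$ be the median of the means of $J$ groups of size $\ell$. By Lemma C.3 and a union bound, with probability at least $1-3/n^2$ every action satisfies
$$|\hat f(a)-\langle a,\theta\rangle|\le Cg(a)\sqrt{WL/m}\le\frac{g(a)}{50z},$$
provided $C_1$ is large enough.

**Step 3: returning to a sparse estimate.** Let $\theta'\in\mathcal N$ minimise $\max_a|\langle a,\theta'\rangle-\hat f(a)|/g(a)$. The net point nearest to $\theta$ shows that the minimum is at most $1/(50z)+1/(100z)$. The triangle inequality gives (4), and Claim B.1 applies. The final assertion of the theorem follows by taking $k=\lceil H\rceil$ and using Theorem 3.5. ∎

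### B.5 Proof of Theorem 5.2

The lower bound is Theorem 3.5. For the upper bound, write $D=D_{s-1,1}$. Call a phase successful if (4) holds and $\operatorname{supp}\theta'\subseteq\operatorname{supp}\theta$.

After successful phases, $S=\operatorname{supp}\hat\theta$ is contained in $\operatorname{supp}\theta$, and $\|\hat\theta\|_{\mathcal A}\le2$. The latter bound propagates because it gives $g\le5z$, so that (4) gives $\|\theta'-\theta\|_{\mathcal A}\le1/4$.

**Step 1: the design.** Let $w_S$ be the design of Lemma C.1. If $|S|=s$, put $w_1=0$. Otherwise let $w_1$ be $(g,1)$-feasible with cost at most $2V_1(g)$. In that case $\hat\theta/2\in\Theta_{s-1}$, so the cost is at most $2D(2z)\le4D(z)$.

Let $w$ be the average of $w_S+sw_1$ over all sign changes outside $S$. Since $g(a)$ depends only on $a_S$, its cost is at most $5sD(z)$. Averaging preserves $\|h\|_w$ when $h$ is supported on $S$ or is $1$-sparse. The matrix $\Sigma=\int bb^\top dw(b)$ is block diagonal, with one block on $S$ and all other blocks of size one.

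For $h$ supported on $\operatorname{supp}\theta$, it follows that
$$|\langle a,h\rangle|\le g(a)\Big(\|h_S\|_w+s^{-1/2}\sum_{i\notin S}\|h_ie_i\|_w\Big)\le\sqrt2\,g(a)\|h\|_w.\tag{6}$$
When $|S|=s$, the sum vanishes because $S=\operatorname{supp}\theta$.

**Step 2: the estimate.** With $W=w(\mathcal A)$ and $\mu=w/W$, put
$$J=\lceil8\log(dn^2)\rceil,\qquad\ell=\lceil160^2sz^2W\rceil,\qquad m=J\ell.$$
Then condition (i) of Claim B.1 holds with $L=Cs^2\log(2dn)$.

The vectors $W(\Sigma^{1/2})^+A_tY_t$ have mean $x=\Sigma^{1/2}\theta$, and each coordinate has variance at most $2W$. By Lemma C.3, coordinatewise medians of means are all within $\zeta=2\sqrt{2W/\ell}$ of $x$, with probability at least $1-n^{-2}$. Set to zero the estimates outside $S$ whose magnitude is at most $\zeta$. Call the result $\hat x$, and put $\theta'=(\Sigma^{1/2})^+\hat x$.

Outside $\operatorname{supp}\theta$ we have $x_i=0$, so $\hat x_i=\theta_i'=0$. Every other coordinate of $\hat x$ has error at most $2\zeta$. Thus $\|\theta'-\theta\|_w\le\|\hat x-x\|_2\le2\zeta\sqrt s$. By (6), the error at $a$ is at most $8g(a)\sqrt{sW/\ell}\le g(a)/(20z)$. Claim B.1 gives the upper bound.

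**Step 3: running time.** Among the signed copies of a nonnegative action, $g$ is smallest on those whose signs agree with $\hat\theta$. So $w_1$ is found by a linear program with one variable per nonnegative action and $d$ constraints.

For $w_S$, use only the copies that are nonnegative outside $S$ and have at most one disagreeing sign in $S$. On this list, the design of Lemma C.1 can be computed within a factor two in polynomial time (Lattimore and Szepesvári, 2020, Chapter 21). Multiply it by $(2s+1)^2$. The result is valid for all actions, because each $a_S$ is a signed sum of the restrictions to $S$ of at most $2s+1$ listed copies, none with larger $g$. This multiplies $L$ by $O(s^2)$ and the regret bound by $O(s)$. The averaging over signs is implemented by drawing random signs. ∎

### B.6 Proof of Theorem 6.1

**Step 1: the target effective dimension.** By (2), $n\mapsto n/\phi(n)$ is an increasing bijection from $[n_0,\infty)$ onto $[1,\infty)$. Define $F(z)=\phi(n)^2/n$ at $z=n/\phi(n)$. Then $F$ is nondecreasing, $F(z)/z=\phi(n)^3/n^2$ is nonincreasing, and $n_0=F(1)\le F\le d$. For all $n>0$,
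$$n/\phi(n)=\min\{z\ge1:z^2F(z)\ge n\}.$$
We construct an action set with
$$F(z)/16\le D_{s,1}(z)\le64F(z)\qquad(s\ge1,\ z\ge1).\tag{7}$$
Since $F$ and $D_{s,1}$ are nondecreasing, (7) implies $\phi/4\le\Phi_{s,1}\le8\phi$. Theorem 5.2 then completes the proof.

**Step 2: the action set.** For $j\ge0$, let $q_j$ be the largest power of two not exceeding $\max\{1,F(2^j)/2\}$. Then $F(2^j)/4\le q_j\le F(2^j)$. The sequence is nondecreasing and equals some $q\le d-1$ from an index $J$ onwards.

Let $\mathcal P_j$ partition $\{1,\ldots,q\}$ into $q_j$ intervals of equal length. These partitions are nested. For $0\le j\le J$, an action of *level* $j$ is a vector $(a_0,\ldots,a_q)$ such that, for some block $B\in\mathcal P_j$,
$$|a_0|=1-2^{-j-1},\qquad|a_i|=\mathbf 1\{i\in B\}\quad(1\le i\le q).$$
Let $\mathcal A$ consist of all these actions. The uniform distribution on level $0$ has second-moment matrix $\operatorname{diag}(1/4,1/q_0,\ldots,1/q_0)$, so $C_{\min}\ge1/(4n_0)$.

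**Step 3: the lower bound in (7).** Take $\theta=e_0$ and $g=1+z\Delta_\theta$. Each coordinate $i\ge1$ is used by an optimal action, so a $(g,1)$-feasible $w$ has $\int b_i^2dw(b)\ge1$. Summing over $i$ gives $\sum_jw_j/q_j\ge1$, where $w_j$ is the mass of level $j$.

On a level $j<J$, all gaps are at least $2^{-j-2}$. Hence
$$q_jg\ge F(2^j)\max\{1,z2^{-j}\}/16\ge F(z)/16.$$
On level $J$, we have $q_Jg\ge q\ge F(z)/4$. Therefore $\int g\,dw\ge F(z)/16$.

**Step 4: the upper bound in (7).** Fix $\theta\in\Theta_s$ and let $g=1+z\Delta_\theta$. Sign symmetry gives $|\theta_0|\le2$. Put $\ell=\min\{J,\lceil\log_2z\rceil\}$.

The partitions $\mathcal P_0,\ldots,\mathcal P_\ell$ contain at most $2q_\ell$ distinct blocks. For each such block $B$, let $a^B$ be a best action with block $B$, and give it mass $16/g(a^B)^2$. This design $w$ costs at most $32q_\ell\le32F(2z)\le64F(z)$.

To check feasibility, take an action $a$ of level $j$. If $j\le\ell$, let $B$ be its block, so that $g(a^B)\le g(a)$. If $j>\ell$, let $B\in\mathcal P_\ell$ contain its block. The best level-$\ell$ action on $B$ has reward at least
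$$\langle a,\theta\rangle-2^{-\ell-1}|\theta_0|\ge\langle a,\theta\rangle-1/z,$$
so $g(a^B)\le g(a)+1$.

In both cases $g(a^B)\le2g(a)$, and $|a_i|\le2|a_i^B|$ for all $i\ge0$. Thus $a_i^2\le g(a)^2\int b_i^2dw(b)$, and $w$ is $(g,1)$-feasible. ∎

### B.7 Proof of Theorem 7.1

Let $\varphi$ be a formula with $v$ variables and at most one satisfying assignment. By Lemma C.4(b), it suffices to find that assignment, when it exists, in randomised polynomial time.

**Step 1: from formulas to matrices.** Consider the formulas obtained from $\varphi$ by fixing a prefix of the variables, together with one fixed unsatisfiable formula. To any of them we can apply Lemma C.4(a) with gap $5\kappa$. Let $s-1\ge1$ be a polynomial bound on the resulting integers $\sigma$.

Take $\lfloor(s-1)/\sigma\rfloor$ disjoint copies of the set system. In the satisfiable case there is an exact cover with at most $s-1$ sets. In the unsatisfiable case every cover has at least $5\kappa(s-1)/2>\kappa s$ sets.

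Let $M$ be the element-by-set incidence matrix. Pad $[M,-\mathbf 1]$ with zeros to a $p\times p$ matrix $P$, keeping the column $-\mathbf 1$ last. Here $p\ge\max\{\kappa s,v,4\}$ is a power of two of polynomial size, the same for all the formulas. Then:

- in the satisfiable case, some $s$-sparse $x$ has $Px=0$ and $x_p=1$;
- in the unsatisfiable case, every $\kappa s$-sparse $x$ has $\|Px\|_2\ge|x_p|$, because its support leaves an element uncovered.

**Step 2: the action set.** Let $N$ be the least power of two such that $d=Np$ satisfies $d^\epsilon\ge2p^2$. It is polynomial in $p$. Given $N$ formulas, at most one of them satisfiable, put $Q=\operatorname{diag}(P_1,\ldots,P_N)$. There are two kinds of action:

- the vectors $Q^\top y/p$, where $y$ ranges over the rows of the Sylvester–Hadamard matrix of order $d$;
- the unit vectors $u_1,\ldots,u_N$, where $u_i$ selects the last coordinate of block $i$.

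These are at most $2d$ points of $[-1,1]^d$.

Let $\mu$ be the law of $Q^\top y/p$ for a uniform row $y$, so that $\|h\|_\mu=\|Qh\|_2/p$. If $h$ is $\kappa s$-sparse, then $Qh$ has at most $p^2$ nonzero entries. Every action $a$ of the first kind therefore satisfies
$$|\langle a,h\rangle|\le\|Qh\|_1/p\le\|Qh\|_2.$$
By Step 1, $|\langle u_i,h\rangle|\le\|Qh\|_2$ when formula $i$ is unsatisfiable. So $p^2\mu$, plus unit mass on the remaining $u_i$ if there is one, is $(1,\kappa s)$-feasible. Hence $G_{\kappa s}\le p^2+1\le d^\epsilon$, and the learner's guarantee applies.

**Step 3: running the learner on noise.** Suppose formula $i$ is satisfiable, and let $\theta$ be its vector $x$ placed in block $i$. Then $u_i$ has reward $1$ and all other actions have reward $0$, so $\theta\in\Theta_s$. Regret at most $n/2$ forces the learner to play $u_i$ with probability at least $1/2$.

Until it first does so, its observations are pure noise. It therefore plays $u_i$ with the same probability when all rewards are pure noise. We can simulate this without knowing $\theta$: the learner reads polynomially many bits of each reward, and these can be sampled with exponentially small error.

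Run the simulation $p$ times, and keep the formulas whose unit vector was played. At most $pn\le N/2$ are kept. The satisfiable one is lost with probability at most $2^{-p}$, apart from the simulation error.

**Step 4: conclusion.** Maintain at most $N/2$ distinct prefixes of equal length, starting from the empty prefix. Extend each in both ways, pad the list to length $N$ with the unsatisfiable formula, prune it by Step 3, and discard the padding. At most one listed formula is ever satisfiable.

After $v$ iterations, test the surviving assignments. The satisfying assignment is lost with probability at most $v2^{-p}\le1/4$ plus the simulation error. ∎

## C Supporting lemmas

**Lemma C.1 (Weighted G-optimal design).** *For continuous $g\ge1$ and $S\subseteq\{1,\ldots,d\}$, there is a design of cost at most $|S|$ that satisfies the inequality in (1) for all $a$ and all $h$ supported on $S$.*

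*Proof.* We use the reweighting of Foster et al. (2021). The theorem of Kiefer and Wolfowitz (1960), applied to $\{a_S/\sqrt{g(a)}\}$ within its span, gives a finitely supported probability measure $\mu$ with
$$\frac{\langle a,h\rangle^2}{g(a)}\le|S|\int\frac{\langle b,h\rangle^2}{g(b)}\,d\mu(b).$$
Take $dw=|S|\,d\mu/g$ and use $g\le g^2$. ∎

**Lemma C.2 (Divergence decomposition; Lattimore and Szepesvári, 2020, Chapter 15).** *For any policy,*
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\tilde\theta})=\tfrac12\,\mathbb E_\theta\sum_t\langle A_t,\theta-\tilde\theta\rangle^2.$$

**Lemma C.3 (Median of means).** *Split $J\ell$ independent copies of a variable with variance at most $\sigma^2$ into $J$ equal groups. With probability at least $1-e^{-J/8}$, the median of the group means is within $2\sigma/\sqrt\ell$ of the expectation.*

*Proof.* By Chebyshev's inequality, each group mean misses this interval with probability at most $1/4$. Apply Hoeffding's inequality to the number of misses. ∎

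**Lemma C.4 (Complexity-theoretic results).**

*(a) (Bellare et al., 1993, in the form used by Arora et al., 1997.) For each constant $\gamma>1$, a polynomial-time reduction maps a formula to a set system and an integer $\sigma\ge1$ with the following property. If the formula is satisfiable, some $\sigma$ sets partition the universe. Otherwise every cover uses at least $\gamma\sigma$ sets.*

*(b) (Valiant and Vazirani, 1986.) If a randomised polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability at least $1/2$, then $\mathrm{NP}=\mathrm{RP}$.*
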